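# Joint Dynamic Programming Has the Optimal Exponent for Globally Constrained Multi-Agent MDPs under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent agents that share a resource can be controlled optimally by dynamic programming over their joint model. For $n$ agents with local states $S$ and local actions $A$, this takes time $(|S||A|)^n$ up to polynomial factors. With deterministic transitions the factor $|A|^n$ can be removed. We prove that in general it cannot. Assuming the Strong Exponential Time Hypothesis (SETH), the base $|S||A|$ is optimal for finite-horizon, time-dependent models, for all fixed $|S|,|A|\ge 2$. This holds with one unit of resource per step and only one stochastic step. More precisely, if transitions come from a fixed set $\mathcal P$ of rational distributions that contains the point masses, the optimal base is $\min(|\mathcal P|,|S||A|)$.

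Under the same hypothesis we determine the optimal base for time-dependent restless bandits at every budget fraction. Finally, when $|S|\ge3$ and some states force consumption, the base $|S||A|$ is needed even to tell success probability $1-2^{-n}$ from $2^{-n}$.

## 1 INTRODUCTION

A team that draws on a common supply of power or bandwidth must coordinate, even if its members have no other effect on each other. De Nijs and Stuckey [5] model this as a constrained multi-agent Markov decision process (CMMDP), and prove that optimal planning is PSPACE-hard. Their exact baseline is dynamic programming over all joint states and joint actions. It stops scaling after a few agents, which motivates their conditional replanning heuristic.

PSPACE-hardness does not say how much of the baseline's cost is necessary. The agents interact only through a sum of bits, so a much better exact algorithm might exist. Enumerating joint actions looks especially wasteful. An action is forgotten once it is taken, and a joint state has only $|S|^n$ values. For deterministic agents, time $|S|^n$ is indeed enough.

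In this paper we show that, under SETH, stochastic agents allow no such saving. Every distinct transition distribution adds one to the base of the running time, until the base reaches $|S||A|$. The table gives four cases of Theorem 4.3. In each, the stated time is achievable and the base cannot be lowered.

| States | Actions | Transition probabilities | Time |
|---|---|---|---|
| 2 | 2 | $0,1$ | $2^n$ |
| 2 | 2 | $0,\frac12,1$ | $3^n$ |
| 2 | 2 | $0,\frac13,\frac23,1$ | $4^n$ |
| 3 | 2 | $0,\frac12,1$ | $6^n$ |

The last row describes the agents in the hardness proof of [5], which under SETH yields only $2^n$. Our reduction stores more information than the joint state can hold. It keeps an assignment in the *distribution* of the next state, and checks it from a single sample.

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 proves the matching lower bounds, and Section 5 extends the main one to approximation. Section 6 discusses related work and Section 7 concludes.

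## 2 BACKGROUND

We use the model of [5], with state and action sets of fixed size.

**Definition 2.1 (CMMDP).** A CMMDP has a horizon $h$, limits $L_1,\dots,L_h\ge 0$, and $n$ agents with given initial states. For each agent $i$, step $t$, state $s\in S$ and action $a\in A$, the input lists

- a rational distribution $T_i(t,s,a)$ of the next state,
- a rational reward $R_i(t,s,a)$, and
- a consumption $C_i(t,s,a)\in\{0,1\}$.

Agents move independently. A controller sees the joint state and chooses a *safe* joint action, meaning one with total consumption at most $L_t$. A safe action must exist in every joint state. We write $V^*$ for the largest expected total reward.

Consumption is *optional* if every agent always has an action that consumes nothing. A *restless bandit with budget* $\beta\in(0,1)$ is a CMMDP with $A=\{0,1\}$, $C_i(t,s,a)=a$ and $L_t=\lfloor\beta n\rfloor$.

**Definition 2.2 (Menu).** A *menu* is a finite set $\mathcal P$ of rational distributions on $S$ that contains all point masses. A CMMDP *uses* $\mathcal P$ if every $T_i(t,s,a)$ lies in $\mathcal P$.

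SETH [7] states that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $N$ variables can be solved in time $O((2-\delta)^N)$. We reduce from the more general MAX-$k$-SAT, which asks whether some assignment satisfies at least $\theta\ge1$ clauses. The notation $O^*$ hides factors polynomial in the input length.

**Definition 2.3.** A problem *needs time* $\gamma^n$ if any $O^*(c^n)$ algorithm for it with $1\le c<\gamma$ yields a $\delta>0$ such that, for every $k$, MAX-$k$-SAT can be solved in time $O((2-\delta)^N)$.

Such an algorithm would refute SETH.

## 3 EXISTING APPROACHES

The optimal value satisfies $V[h+1,\cdot]=0$ and

$$V[t,\vec s\,]=\max_{\vec a\text{ safe}}\Big(\sum_i R_i(t,s_i,a_i)+\mathbb E\,V[t+1,\vec y\,]\Big),\qquad y_i\sim T_i(t,s_i,a_i).\tag{1}$$

Equation (1) is best evaluated one agent at a time. The next proposition combines standard tools: Yates' method [17], its trimmed version [3], and post-decision states [12]. Let $H(\beta)$ be the binary entropy of $\min(\beta,\frac12)$.

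**Proposition 3.1.** *The value $V^*$ can be computed in time $O^*((|S||A|)^n)$. For CMMDPs that use a menu $\mathcal P$, time $O^*(\min(|\mathcal P|,|S||A|)^n)$ suffices. For restless bandits with budget $\beta$, time $O^*((|S|2^{H(\beta)})^n)$ suffices.*

*Proof.* Fix $t$. Let $q\ge|S|$ bound the number of distinct distributions $T_i(t,s,a)$ of any one agent. For $j=0,\dots,n$, tabulate

$$W_j(p_1,\dots,p_j,y_{j+1},\dots,y_n)=\mathbb E_{y_1\sim p_1,\dots,y_j\sim p_j}V[t+1,\vec y\,],$$

where $p_i$ ranges over the distributions of agent $i$. Each entry of $W_j$ is a weighted sum of $|S|$ entries of $W_{j-1}$.

Next, for budgets $\ell\in\{0,\dots,n\}$, set $U_0(\vec p,\ell)=W_n(\vec p)$. Let $U_j(s_1,\dots,s_j,p_{j+1},\dots,p_n,\ell)$ be the maximum of

$$R_j(t,s_j,a)+U_{j-1}\big(s_1,\dots,s_{j-1},T_j(t,s_j,a),p_{j+1},\dots,p_n,\ \ell-C_j(t,s_j,a)\big)$$

over actions with $C_j(t,s_j,a)\le\ell$, or $-\infty$ if there is none. Then $V[t,\vec s\,]=U_n(\vec s,\min(n,\lfloor L_t\rfloor))$. Every table has at most $(n+1)q^n$ entries, each of polynomial length. This proves the first two bounds.

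For restless bandits, index $W_j$ by the pairs $(s_i,a_i)$ with $i\le j$, and keep only entries with $\sum_{i\le j} a_i\le\beta n$. There are at most $|S|^n\sum_{l\le\beta n}\binom nl\le(|S|2^{H(\beta)})^n$ of these. The maximum in (1) is then read from $W_n$. □

In particular, a reduction that produces deterministic agents cannot prove a bound above $|S|^n$.

## 4 COMPLEXITY OF EXACT PLANNING

### 4.1 Checking a forgotten choice

Suppose that agent $i$ chooses a number $x_i$, and moves to a random state that gives an unbiased estimate of $x_i$. By independence, later steps can evaluate any *multilinear* polynomial in $x$ in expectation. Immediate rewards can add terms in a single variable, such as $-x_i^2$. But a general constraint on many-valued variables needs terms such as $x_1^2x_4^3$, and we get only one sample per agent.

Redundancy supplies the missing samples. If $x_1+x_2+x_3=z$ is known, then $z-x_2-x_3$ is a second copy of $x_1$, held by other agents. The equation can be enforced by a squared penalty, whose only non-multilinear terms are single squares. We show that $o(n)$ equations give every variable enough copies, and that we can afford to try all their right-hand sides.

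**Lemma 4.1.** *Fix a set $X$ of $q\ge2$ nonnegative integers, and an integer $r\ge1$. Let $F$ be a sum of polynomially many functions $X^n\to\{0,1\}$, each given by a table on at most $r$ coordinates. There are a positive integer $\Delta$ and a family of $2^{o(n)}$ polynomials*

$$G(x)=M(x)-\kappa\sum_{i=1}^n x_i^2\tag{2}$$

*such that, for every $x\in X^n$:*

1. *each $G$ has $G(x)=\Delta F(x)$ or $G(x)\le0$;*
2. *some $G$ has $G(x)=\Delta F(x)$.*

*Here $M$ is multilinear of degree at most $rq$. Its coefficients and $\kappa>0$ are polynomially bounded integers. The family can be listed in polynomial time per member.*

*Proof.* Put $d=rq$ and $p=\lceil n^{1/d}\rceil$. Identify the indices $1,\dots,n$ with distinct points of the grid $\{1,\dots,p\}^d$. A *line in direction $e$* is a maximal nonempty set of indices that agree in all coordinates except $e$. We count lines in different directions as different. Each index lies on exactly $d$ lines, and there are at most $dp^{d-1}$ lines.

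The family has one member for each vector $z$ that assigns to every line $\ell$ an integer $z_\ell\in[0,p\max X]$. There are $2^{O(n^{1-1/d}\log n)}$ such vectors. Say that $x$ *fits* $z$ if $\sum_{j\in\ell}x_j=z_\ell$ for all lines. Every $x\in X^n$ fits some $z$. For $i\in\ell$, define

$$x_{i,\ell}=z_\ell-\sum_{j\in\ell\setminus\{i\}}x_j .$$

This equals $x_i$ whenever $x$ fits $z$.

*Choosing disjoint copies.* Let $f$ be a summand of $F$, depending on the index set $I$. For every $i\in I$ we choose $q-1$ lines $\ell$ through $i$, so that all the sets $\ell\setminus\{i\}$ chosen for $f$ are pairwise disjoint. We do so greedily. When we choose a line through $i$, each earlier line $\ell'$, with direction $e'$, rules out at most one direction:

- If $i\in\ell'$, then a line through $i$ in any direction other than $e'$ meets $\ell'$ only in $i$.
- If $i\notin\ell'$, there is a coordinate $e\ne e'$ in which $i$ differs from every point of $\ell'$. A line through $i$ can then meet $\ell'$ only if its direction is $e$.

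There are fewer than $d$ earlier lines, so a direction is always available.

*Removing powers.* By interpolation, $f$ agrees on $X^I$ with a polynomial of degree at most $q-1$ in each variable. A constant $\Delta$, depending only on $X$ and $r$, makes the coefficients of $\Delta f$ integers of bounded size. In each monomial of $\Delta f$, replace $x_i^u$ by the product of $x_{i,\ell}$ over the first $u$ lines chosen for $i$. Call the result $\tilde f$.

The factors of each product involve disjoint sets of variables, so $\tilde f$ is multilinear of degree at most $d$. If $x$ fits $z$, then $\tilde f(x)=\Delta f(x)$. For every $x\in X^n$ we have $|x_{i,\ell}|\le p\max X$, and hence $|\tilde f(x)|=O(p^d)=O(n)$.

*Enforcing the sums.* Let $K\ge1$ be the resulting polynomial integer bound on $\sum_f|\tilde f|$, and set

$$G(x)=\sum_f\tilde f(x)-K\sum_\ell\Big(z_\ell-\sum_{j\in\ell}x_j\Big)^2 .$$

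If $x$ fits $z$, then $G(x)=\Delta F(x)$. Otherwise some square is at least $1$, so $G(x)\le0$. Expanding the squares gives the form (2) with $\kappa=Kd$. The degree is constant, so the expansion has polynomial size and polynomially bounded coefficients. □

To pass from Boolean variables to $X$, we use the grouping technique of [9].

**Lemma 4.2.** *Fix $X$, $k$, a block length $g$, and a set $\Omega\subseteq X^g$ with $b=\lfloor\log_2|\Omega|\rfloor\ge1$. Given a MAX-$k$-SAT instance on $N$ variables, put $n=g\lceil N/b\rceil$. One can compute an integer $\Theta$ and list $2^{o(n)}$ polynomials as in Lemma 4.1 with the following property. For any $Y$ with $\Omega^{n/g}\subseteq Y\subseteq X^n$, the instance is positive if and only if some listed $G$ has*

$$\max_{x\in Y}G(x)\ge\Theta.\tag{3}$$

*Proof.* Fix a map $X^g\to\{0,1\}^b$ whose restriction to $\Omega$ is onto. Applied block by block, it decodes each $x\in X^n$ to an assignment. Every assignment arises from some $x\in Y$. Let $F(x)$ count the satisfied clauses. Each clause depends on at most $r=kg$ coordinates. Apply Lemma 4.1 and take $\Theta=\Delta\theta>0$. □

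All our lower bounds end with the same calculation. Suppose that $|\Omega|^{1/g}\to\gamma$ as $g\to\infty$, and that (3) can be decided in time $c^{\,n+o(n)}$ with $1\le c<\gamma$. Choose $g$ so large that $c^g<|\Omega|/2<2^b$. Then MAX-$k$-SAT is solved in time

$$2^{o(N)}\big(c^{g/b}\big)^N,\qquad\text{where }c^{g/b}<2\text{ does not depend on }k.\tag{4}$$

### 4.2 The optimal base for CMMDPs

We now turn (3) into a planning problem with three phases. The controller first chooses a joint state. It then takes one joint action, which determines $x$ and leads to a random state. Finally, competition for the resource evaluates $M$ on that state.

**Theorem 4.3.** *Fix $S$ and $A$ with $|S|,|A|\ge2$, and a menu $\mathcal P$. Let $q=\min(|\mathcal P|,|S||A|)$. Deciding whether $V^*$ reaches a given threshold, for CMMDPs that use $\mathcal P$, needs time $q^n$. This holds even if all limits equal $1$, consumption is optional, rewards are nonnegative integers written in unary, and all steps but one are deterministic.*

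*Proof.* Let $S=\{1,\dots,|S|\}$, and select $q$ distributions from $\mathcal P$. We need a function $\varphi:S\to\mathbb N$ whose means under them are distinct integers. Take $\varphi(s)=\Lambda\Gamma^s$, where $\Lambda$ is a common denominator. The difference of two means is a nonzero polynomial in $\Gamma$, so all but finitely many positive integers $\Gamma$ work.

Let $X$ be the set of means, and let $P_x$ be the selected distribution with mean $x$. Since $q\le|S||A|$, we can fix a surjection $\xi:S\times A\to X$. Apply Lemma 4.2 with $\Omega=X^g$ and $Y=X^n$, and let $G$ be one of the listed polynomials.

We build a CMMDP with $n$ *workers* and one *collector*, all starting in state $1$. For later use we allow any constant limit $L_t=L\in\{1,\dots,n\}$. The theorem takes $L=1$.

Call one action *active* and all others *passive*. Outside the commit step below, the active action consumes one unit and passive actions consume nothing. Unless stated otherwise, an agent keeps its state and earns nothing.

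*Setup.* Each worker in turn gets $|S|-1$ steps in which the active action raises its state by one, up to $|S|$. The controller can thus safely reach any joint state of the workers.

*Commit.* In this single step no action consumes anything. Worker $i$, in state $s_i$ and taking action $a_i$, selects $x_i=\xi(s_i,a_i)$. It earns $\kappa((\max X)^2-x_i^2)$ and moves to a state $y_i\sim P_{x_i}$. The controller can select any $x\in X^n$. The $y_i$ are independent and $M$ is multilinear, so

$$\mathbb E\,M(\varphi(y_1),\dots,\varphi(y_n))=M(x).\tag{5}$$

*Tests.* A *test* is a pair $\tau=(I,\sigma)$, with $I$ a nonempty set of workers and $\sigma\in S^I$. The state $y$ *matches* $\tau$ if $y_i=\sigma_i$ for all $i\in I$.

Each nonconstant monomial of $M(\varphi(y))$ is an integer combination of the indicators of the tests on its index set. These indicators sum to $1$, so adding a constant makes all their weights positive. Hence

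$$M(\varphi(y))=\sum_\tau w_\tau\,[y\text{ matches }\tau]-w_0,\tag{6}$$

with polynomially many tests and polynomially bounded integers $w_\tau>0$ and $w_0$.

We run the tests one after another. The collector is *open* in state $1$ and *closed* in state $2$. Test $\tau=(I,\sigma)$ has one step for each $i\in I$, in which:

- worker $i$ earns $w_\tau$ if $y_i=\sigma_i$ or if it is active;
- each of $L-1$ other designated workers earns $w_\tau$ if it is active;
- the collector becomes closed unless it is active.

In one further step, the collector earns $w_\tau$ if it is still open, and is then reopened. The workers' states never change during the tests.

The largest safe reward in test $\tau$ is

$$\big(L|I|+[y\text{ matches }\tau]\big)\,w_\tau .$$

To attain it, always activate the $L-1$ designated workers. Give the remaining unit to the collector if $y_i=\sigma_i$, and to worker $i$ otherwise.

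For the upper bound, the workers earn at most $L|I|w_\tau$ and the collector at most $w_\tau$. Suppose that $y_i\neq\sigma_i$ for some $i\in I$ and the collector is paid. Then the collector was active in the step for $i$. So one of the $L$ workers who needed a unit in that step lost $w_\tau$.

By (5) and (6), committing to $x$ and continuing optimally earns $c_0+G(x)$ in expectation, for a computable constant $c_0$. Thus $V^*=c_0+\max_{x\in X^n}G(x)$, and one threshold query decides (3). The CMMDP has $n+1$ agents and polynomial size, and it meets all the stated restrictions. Calculation (4) with $\gamma=q$ completes the proof. □

The theorem matches Proposition 3.1 for every menu. It also applies to online planners that only return an optimal action for the current state. The setup is deterministic, so $O(n)$ calls to such a planner reveal a maximizer of $G$.

Even one decision is hard when its consequences are given explicitly.

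**Corollary 4.4.** *Fix $|A|\ge2$. Given $n$ two-state agents, and the next-step value as an explicit multilinear polynomial in their state bits, finding a maximizing joint action in (1) needs time $|A|^n$.*

*Proof.* Take $X=A=\{0,\dots,|A|-1\}$. Action $x_i$ consumes nothing, earns $-\kappa x_i^2$, and sets the bit $y_i$ to $1$ with probability $x_i/(|A|-1)$. Let the next-step value be $M((|A|-1)y)$. Then joint action $x$ has value $G(x)$. Apply Lemma 4.2 with $\Omega=X^g$, and then (4). □

### 4.3 Restless bandits

In a restless bandit the budget restricts the commit step too. The optimal base then follows the number of *safe* joint state-action pairs.

**Theorem 4.5.** *Fix $|S|\ge2$, a rational $\beta\in(0,1)$, and a menu with $|\mathcal P|\ge2|S|$. Deciding whether $V^*$ reaches a given threshold, for restless bandits with budget $\beta$ that use $\mathcal P$, needs time $(|S|2^{H(\beta)})^n$.*

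*Proof.* Use the previous construction with $q=2|S|$ and $L=\lfloor\beta(n+1)\rfloor$, which lies in $\{1,\dots,n\}$ for large $n$. Let the active action consume a unit in the commit step as well. The result is a restless bandit with budget $\beta$.

Now $\xi$ is a bijection, so each value in $X$ is either active or passive. The controller can commit to exactly the set $Y$ of vectors with at most $L$ active entries. Therefore $V^*=c_0+\max_{x\in Y}G(x)$.

Let $\Omega\subseteq X^g$ consist of the blocks with at most $\beta g$ active entries. Then $\Omega^{n/g}\subseteq Y$, and

$$|\Omega|^{1/g}=|S|\Big(\sum_{l\le\beta g}\binom gl\Big)^{1/g}\longrightarrow|S|2^{H(\beta)}.$$

Apply Lemma 4.2 and (4). □

## 5 COMPLEXITY OF APPROXIMATE PLANNING

So far, positive and negative instances differ by a small fraction of their value. With three states this gap can be made almost total. The third state carries an estimate of $x_i^2$, so the commit step needs no reward. We can then turn the whole construction into a slightly biased coin, and amplify the bias by recursive majority in the style of Valiant [13]. This takes only $O(\log n)$ further agents.

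**Theorem 5.1.** *Fix $|S|\ge3$ and $|A|\ge2$. Consider CMMDPs with all limits equal to $1$, whose only reward is $1$ for one agent ending in a goal state. Transition probabilities may be any rationals, and consumption need not be optional. Distinguishing $V^*\ge1-2^{-n}$ from $V^*\le2^{-n}$ needs time $(|S||A|)^n$.*

*Proof.* Let $q=|S||A|$ and $X=\{0,2,\dots,2(q-1)\}$. Let $P_x$ be the law of $1+\mathrm{Binomial}\big(2,\frac{x}{2(q-1)}\big)$. Under $P_x$, the functions

$$\varphi(s)=(q-1)(s-1),\qquad\psi(s)=4(q-1)^2\,[s=3]$$

have means $x$ and $x^2$.

Take $G$ and $\Theta$ from Lemma 4.2 with $\Omega=X^g$. Expanding $M(\varphi(y))-\kappa\sum_i\psi(y_i)$ as in (6) gives tests $\tau_1,\dots,\tau_m$ with positive integer weights such that

$$G(x)+w_0=\sum_{j=1}^m w_j\Pr[y\text{ matches }\tau_j],\qquad y_i\sim P_{x_i}.\tag{7}$$

Put $W=\sum_{j\ge1} w_j$ and $B=\Theta+w_0-\frac12$. The right side of (7) lies in $[0,W]$. If $B\notin[0,W]$, then (3) is decided immediately, so assume $B\in[0,W]$.

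*One trial.* Add a *recorder* agent, which is either on or off. A trial begins with a step that resets the workers and the collector, and turns the recorder on with probability $1-B/W$. Setup, commit and tests follow as before, with $L=1$, no rewards, and two changes to the tests:

- In the step for $i\in I$, worker $i$ consumes under every action if $y_i\ne\sigma_i$, and under none otherwise.
- In the last step of test $j$, the collector consumes under every action if it is closed, and under none if it is open. In this step the recorder is overwritten with probability $w_j/(W+w_1+\dots+w_j)$. When overwritten, it turns on if it is active and off otherwise.

At most one agent is forced to consume in any step, so a safe action always exists. The recorder can be safely active at the end of test $j$ only if $y$ matches $\tau_j$. If $y$ matches, the controller can arrange this.

Let $\alpha_j$ be the probability that the recorder is active then. By induction on $j$, the recorder is on after test $j$ with probability

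$$\frac{W-B+w_1\alpha_1+\dots+w_j\alpha_j}{W+w_1+\dots+w_j}.$$

Call the trial *successful* if the recorder ends on. By (7), the optimal success probability is

$$u_0=\frac12+\frac{\max_xG(x)-\Theta+\frac12}{2W}.$$

Since $G$ is integer-valued, $u_0\ge\frac12+\frac1{4W}$ if (3) holds, and $u_0\le\frac12-\frac1{4W}$ otherwise.

*Amplification.* Call this a trial of level $0$. Level $l\ge1$ adds one agent whose three states count $0$, $1$ and $2$. A trial of level $l$ resets this counter and runs three trials of level $l-1$, reusing the same agents.

Each subtrial is followed by a reading step. In it, the agent holding the subtrial's outcome is forced to consume exactly if the subtrial failed. The counter increases, up to $2$, if it is active. The trial succeeds if the count reaches $2$.

Whatever happened earlier, each subtrial succeeds with conditional probability at most the optimum $u_{l-1}$, and this can be attained each time. Hence

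$$u_l=3u_{l-1}^2-2u_{l-1}^3.$$

This map sends $\frac12+\eta$ to $\frac12+\frac32\eta-2\eta^3$. It therefore multiplies $\eta$ by at least $\frac{11}{8}$ while $|\eta|\le\frac14$. After that, the distance $e\le\frac14$ to the nearer of $0$ and $1$ becomes at most $3e^2$ at each level. As $W$ is polynomially bounded, $J=O(\log n)$ levels bring this distance below $2^{-2n}$.

Our CMMDP runs one trial of level $J$ and pays $1$ on success. Its horizon is $3^J$ times a polynomial, and so is polynomial. It has $n+O(\log n)$ agents, which is at most $2n$ for large $n$. The promise holds, and its two cases correspond to the two answers to (3). Calculation (4) with $\gamma=q$ finishes the proof. □

Forced consumption cannot be dropped from this theorem. Suppose that consumption is optional and rewards are nonnegative, and split the agents into two halves. A controller for one half can simulate the other, so the optimal values of the halves sum to at least $V^*$. Running the better half while the other consumes nothing earns at least $V^*/2$. This takes time only $O^*((|S||A|)^{n/2})$.

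## 6 RELATED WORK

The closest result is the PSPACE-hardness theorem of De Nijs and Stuckey [5]. Our use of one time step per check, with the resource limit as the checker, follows their proof. Papadimitriou and Tsitsiklis [11] earlier proved PSPACE-hardness for restless bandits, and Papadimitriou et al. [10] proved it for approximating online stochastic matching. These results do not determine the exponential running time.

SETH lower bounds for products of automata [14] store parts of an assignment in local states, in the manner of Williams' split-and-list reduction [16]. That method gives the deterministic case $|S|^n$ of Theorem 4.3, which we do not regard as new. Chatterjee et al. [4] prove conditional lower bounds for explicitly listed MDPs. We know of no earlier lower bound for CMMDPs or restless bandits whose base exceeds the number of local states.

Lemma 4.1 draws on two known ideas. Recovering a symbol from several disjoint sets of other symbols is called availability in coding theory [15], and sums along grid lines are a standard example. Squaring an equation to turn it into an objective is used in fine-grained reductions by Abboud et al. [1]. Our contribution is to combine them so that one sample per agent suffices, with no loss in the base.

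Bertsekas [2] lets agents choose one at a time, trading a large action space for a larger state space. Corollary 4.4 shows that, under SETH, no such reformulation lowers the base of an exact backup. Re-solving the relaxation [5, 6] has near-optimality guarantees for large populations under further assumptions [6, 8]. Our worst-case bounds are consistent with those guarantees.

## 7 CONCLUSION

Under SETH, joint dynamic programming has the best possible exponent for time-dependent CMMDPs. This holds for every fixed choice of at least two local states, at least two actions, and a transition menu. Independence and a single binary resource do not spare an exact planner from the joint action space.

Our instances use heterogeneous agents and long polynomial horizons, and say nothing about identical or stationary agents. Two other questions remain open. One is whether Theorem 5.1 holds with two states. The other is the best trade-off between time and approximation ratio when consumption is optional and rewards are nonnegative.
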